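# A derivative-free projection method for large-scale monotone equations with an improved leading constant, optimal for smooth maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, with a zero within distance $R$ of the starting point. The best guarantee known to us for the residual after $N$ evaluations of $F$ is $4LR/N$. We give a derivative-free projection method that stores a fixed number of vectors, needs only a positive lower estimate of $L$, and converges to the nearest zero. For any prescribed $\delta\in(0,1]$ and all $N$ beyond a dimension-free threshold, its residual is at most $(1+\delta)^6\varphi^{5/2}LR/N$, where $\varphi$ is the golden ratio and $\varphi^{5/2}=3.330\ldots$. If $F$ is also continuously differentiable, the same method attains $3\sqrt3/2=2.598\ldots$ in place of $\varphi^{5/2}$, beyond a threshold that also depends on $R$ and on the modulus of continuity of the Jacobian. No deterministic method has a smaller leading constant in high dimension. This determines the optimal constant for smooth monotone equations. For nonsmooth equations it lies between the two values.

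**Keywords:** Monotone equations; Derivative-free method; Projection method; Global convergence; Evaluation complexity.

**Mathematics Subject Classification:** 65H10, 47H05, 90C25, 90C60.

## 1. Introduction

We study the system

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0\qquad\text{for all }x,y\in\mathbb R^n.\tag{1.2}$$

Such systems include the optimality conditions of smooth convex minimization and of smooth convex-concave saddle point problems. When $n$ is large, one prefers methods that use only values of $F$ and store few vectors. Their cost is measured by the number $N$ of evaluations of $F$.

Many of these methods rest on the hyperplane projection technique of Solodov and Svaiter [2]. Dai, Chen and Wen [1] combined it with a modified Perry direction. Their main theorem states that $\liminf_k\|F(x_k)\|=0$ for solvable monotone Lipschitz equations. Work on this family continues, for example on removing the Lipschitz assumption [4].

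The best quantitative results come from Halpern's anchoring [5]. Let $L$ be the Lipschitz constant and $R$ a bound on the initial distance to the solution set. Yoon and Ryu [6] obtained a residual of order $LR/N$ and showed that this order is optimal. So only the leading constant can be improved on the whole class. The fast extragradient method of Lee and Kim [7] and its dual form [8] give $2LR/k$ after $k$ iterations of two evaluations each, that is, $4LR/N$. Anchored methods with one evaluation per iteration are also known [9, 10], but we are not aware of a published constant below $4$.

In the other direction, Shugart and Altschuler [11] proved the lower bound $(3\sqrt3/2-o(1))LR/N$ for Krylov methods on affine problems. They used the Green function of a half-disc, and reported numerical evidence that the associated polynomial bound is tight.

In this paper we strengthen the theorem of [1] under its own hypotheses, and improve the constant $4$. We construct one method, depending on a tolerance $\delta$, whose iterates converge to the nearest solution. Its guarantees for large $N$ are summarized below, up to a factor $(1+\delta)^6$.

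| Class of solvable equations | Previous constant | This paper | Lower bound in high dimension |
|---|---|---|---|
| Monotone, Lipschitz | $4$ | $\varphi^{5/2}=3.330\ldots$ | $2.598\ldots$ |
| In addition, Jacobian with a given modulus of continuity | $4$ | $3\sqrt3/2=2.598\ldots$ | $2.598\ldots$ |

The method never computes a Jacobian and is not told whether $F$ is smooth. No strong monotonicity, nonsingularity or error bound is assumed. It uses the separating hyperplanes of [1, 2], but it replaces the Perry direction, and we make no claim about the rate of the algorithm in [1].

Section 2 describes the method. Section 3 proves convergence and the two upper bounds. Section 4 extends the lower bound of [11] to all deterministic methods.

## 2. Motivation and the algorithm

The following assumption is in force throughout. Part (iii) is used implicitly in [1].

**Assumption (A)**

(i) $F$ satisfies (1.2).

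(ii) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) The solution set $S$ of (1.1) is nonempty.

The set $S$ is closed and convex. We write $x^*$ for its point nearest to $x_0$, and fix $R>0$ with $\|x_0-x^*\|\le R$. The next condition is needed only for the sharper bound.

**Assumption (B$_{\varepsilon,r}$)** At every $x$ with $\|x-x_0\|\le3R$, the map $F$ is differentiable and

$$\|F(x+v)-F(x)-F'(x)v\|\le\varepsilon L\|v\|\qquad\text{whenever }\|v\|\le r.$$

For each $\varepsilon>0$, every $C^1$ map satisfies this with some $r>0$. If $F'$ is $\rho$-Lipschitz, one can take $r=2\varepsilon L/\rho$.

An anchored proximal iteration with total step length $s$ has residual at most $2R/s$. Our plan is to follow this iteration while gaining as much step length as possible per evaluation. A gain of $c/L$ per evaluation will give the constant $2/c$. Put

$$\varphi=\frac{1+\sqrt5}2,\qquad b=\varphi^{-3/2},\qquad c_1=\frac{2b(1-b^2)}{1+b^2}=2\varphi^{-5/2}=0.6005\ldots,\qquad c_2=\frac4{3\sqrt3}=0.7698\ldots\tag{2.1}$$

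The extragradient method [12] corresponds to $c=1/2$.

The basic operation is a *sweep* with centre $x$ and scale $\sigma>0$. It produces points $y_j$ and weights $\omega_j>0$, whose sum $t$ is known in advance, and proposes

$$x^+=x-\sum_j\omega_jF(y_j).\tag{2.2}$$

For a constant $\kappa>0$ fixed below, the sweep is *accepted* if

$$2\sum_j\omega_j\langle F(y_j),x-y_j\rangle-\|x-x^+\|^2\ \ge\ \kappa\Big(\frac1t\sum_j\omega_j\|y_j-x\|^2+\frac{\|F(x)\|^2}{\sigma^2}\Big).\tag{2.3}$$

By monotonicity, the half-space $\{w:\sum_j\omega_j\langle F(y_j),y_j-w\rangle\ge0\}$ contains $S$. If (2.3) holds and $x^+\ne x$, then $x^+$ is a relaxed projection of $x$ onto this half-space. The test is a multi-point form of the hybrid extragradient criterion [3].

Fix $\delta\in(0,1]$. We use two sweeps.

**Sweep A.** Choose an integer $K\ge240$ with $c_1-26/K\ge c_1/(1+\delta)$. Put $m=K^3$, $c=c_1-24/K$, and

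$$\theta_j=\min\Big\{1,\ \frac{j+K}{K^2},\ \frac{m-j+K}{K^2}\Big\},\qquad 0\le j\le m.$$

Starting from $p_0=x$ and $v_{-1}=0$, compute for $j=0,\dots,m$

$$y_j=p_j-bv_{j-1},\qquad v_j=\theta_jF(y_j)/\sigma,\qquad p_{j+1}=p_j-cv_j.\tag{2.4}$$

The weights are $\omega_j=c\theta_j/\sigma$, so $x^+=p_{m+1}$. At most $2K^2$ of the $\theta_j$ differ from $1$. Hence the number of evaluations satisfies

$$m+1\le(1+\delta)t\sigma/c_1.\tag{2.5}$$

With $\theta_j\equiv1$, (2.4) is the generalized optimistic iteration of [13, 14]. The value of $b$ maximizes the fraction in (2.1). The factors $\theta_j$ allow the sweep to start and stop at negligible cost.

**Sweep B.** Lemma 3.4 supplies an integer $M$, a real polynomial $q(z)=\sum_{j=0}^Mq_jz^j$ and a constant $\kappa_0>0$, all depending only on $\delta$. Put $\beta=c_2(M+2)/(1+\delta)$ and $Q=\sum_j|q_j|$. With $g=F(x)/\sigma$, compute

$$d_M=q_Mg,\qquad d_j=q_jg+\frac{F(x+d_{j+1})-F(x)}\sigma\quad(j=M-1,\dots,0).\tag{2.6}$$

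The sweep has the single point $y=x-d_0$, with weight $t=\beta/\sigma$. The number of evaluations is

$$M+2=(1+\delta)t\sigma/c_2.\tag{2.7}$$

In (2.3) we take $\kappa=\min\{1/(10K^4),\ \kappa_0/(2Q^2+2)\}$.

Occasionally we turn an iterate $x_k$ into a point $z_k$ with a small residual. Below, $s_k$ is the total accepted weight and $\ell$ is the current estimate of $L$.

**Correction.** Put $\lambda=s_kk^{-1/4}$ and $G(y)=F(y)+(y-x_k)/\lambda$. Start with $y=x_k$ and $\alpha=\frac14\min\{1/\ell,\lambda\}$. Repeat the following extragradient step.

- Form $y'=y-\alpha G(y)$.
- If $\alpha\|G(y')-G(y)\|\le\frac12\|y'-y\|$, replace $y$ by $y-\alpha G(y')$. Otherwise halve $\alpha$.

Stop when the successful values of $\alpha$ sum to at least $\lambda k^{1/8}$, and return $z_k=y$.

Finally, let $I$ be the number of integers $i\ge0$ with $(1+\delta)^i\le c_2/c_1$, and put $D=\lceil2I(M+2)/\delta\rceil$.

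**Algorithm 2.1.**

*Step 0.* Choose $x_0\in\mathbb R^n$, $\delta\in(0,1]$ and $\ell_0>0$. Set $k=0$, $s_0=0$, $\ell=\ell_0$ and $i=0$.

*Step 1.* If $i<I$, select Sweep B with $\sigma=(1+\delta)^i\ell$. Otherwise select Sweep A with $\sigma=\ell$. Let $t$ be its total weight, and run it from the centre

$$\bar x=x_0+\frac{s_k}{s_k+t}(x_k-x_0).$$

*Step 2.* If (2.3) fails, set $i:=i+1$ in the case of Sweep B, or $\ell:=(1+\delta)\ell$ in the case of Sweep A, and return to Step 1.

*Step 3.* Set $x_{k+1}=x^+$, $\bar x_k=\bar x$, $t_k=t$, $s_{k+1}=s_k+t$ and $k:=k+1$. If $D$ divides $k$, reset $i:=0$.

*Step 4.* Call $k$ a *checkpoint* if $k=1$, or if $s_k$ is at least $1+\delta$ times its value at the previous checkpoint. At a checkpoint, compute $z_k$ by the correction. Go to Step 1.

We write $z^{(N)}$ for the latest point $z_k$ completed within $N$ evaluations, with $z^{(N)}=x_0$ if there is none. The sums in (2.3) can be accumulated during a sweep, so the number of stored vectors is an absolute constant.

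We assume $\ell_0\le L$. Any positive secant quotient of $F$ is such a value.

## 3. Global convergence analysis

Throughout this section, $C$ denotes positive constants that depend only on $\delta$ and $L/\ell_0$.

**Lemma 3.1** *If (2.3) holds, then for every $w\in\mathbb R^n$,*

$$\|x^+-w\|^2\le\|x-w-tF(w)\|^2+\frac{t^2}\kappa\|F(w)\|^2-\frac\kappa{\sigma^2}\|F(x)\|^2.\tag{3.1}$$

**Proof.** Let $\Lambda$ be the left side of (2.3). Expanding (2.2) and using monotonicity,

$$\begin{aligned}\|x^+-w\|^2&=\|x-w\|^2-2\sum_j\omega_j\langle F(y_j),y_j-w\rangle-\Lambda\\&\le\|x-w\|^2-2t\langle F(w),x-w\rangle-2\sum_j\omega_j\langle F(w),y_j-x\rangle-\Lambda.\end{aligned}$$

The first two terms together are at most $\|x-w-tF(w)\|^2$. Also

$$-2\langle F(w),y_j-x\rangle\le\frac t\kappa\|F(w)\|^2+\frac\kappa t\|y_j-x\|^2.$$

Multiply by $\omega_j$, sum, and apply (2.3). ∎

**Lemma 3.2** *Sweep A is accepted whenever $\sigma\ge L$.*

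**Proof.** Put $a=b+c$, and note that $0<ab<1$ and $a+b<2$. Define

$$V=\sum_{j=0}^m\|v_j\|^2,\qquad P=\sum_{j=1}^m\langle v_j,v_{j-1}\rangle,\qquad Y=\sum_{j=1}^m\|av_{j-1}-bv_{j-2}\|^2.$$

Since $x-y_j=c\sum_{i<j}v_i+bv_{j-1}$, the left side of (2.3) is

$$\Lambda=2bcP-c^2V.\tag{3.2}$$

Extending the $v_j$ by zero and summing over all integers $j$ gives

$$Y\le(a^2+b^2)V-2abP\le4V.\tag{3.3}$$

We have $y_j-y_{j-1}=-(av_{j-1}-bv_{j-2})$ and $|\theta_j/\theta_{j-1}-1|\le1/K$. Since $\sigma\ge L$,

$$\|v_j-v_{j-1}\|\le\theta_j\|av_{j-1}-bv_{j-2}\|+\|v_{j-1}\|/K.\tag{3.4}$$

Minkowski's inequality now yields

$$2V-2P-\|v_0\|^2-\|v_m\|^2=\sum_{j=1}^m\|v_j-v_{j-1}\|^2\le\big(\sqrt Y+\sqrt V/K\big)^2\le Y+5V/K.\tag{3.5}$$

Next we bound the two end terms. For $1\le j\le K$ and for $m-K<j\le m$ we have $\theta_j\le2/K$. By (3.3) and (3.4), the sum of $\|v_j-v_{j-1}\|^2$ over these indices is at most $25V/K^2$. For $0\le i<K$,

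$$\|v_0\|^2\le2\|v_i\|^2+2K\sum_{j=1}^K\|v_j-v_{j-1}\|^2.$$

Averaging over $i$, and treating $v_m$ in the same way, we obtain

$$\|v_0\|^2+\|v_m\|^2\le2V/K+50V/K.$$

Together with (3.3) and (3.5), this gives

$$2(1-ab)P\ge(2-a^2-b^2-57/K)V.$$

Substitute this into (3.2), and use the identity

$$b(2-a^2-b^2)-c(1-ab)=(1+b^2)(c_1-c).$$

Since $c\ge1/2$ and $24(1+b^2)-57b>1$, we find

$$\Lambda\ge\frac c{1-ab}\cdot\frac{24(1+b^2)-57b}K\,V\ge\frac V{2K}.$$

Finally, $\|y_j-x\|^2\le4mV$ and $\|F(x)\|^2/\sigma^2=K^2\|v_0\|^2\le mV$. The right side of (2.3) is therefore at most $5\kappa mV\le V/(2K)$. ∎

Sweep B is designed through the half-disc $\Omega=\{z\in\mathbb C:|z|\le1,\ \operatorname{Re}z\ge0\}$. Let $\mathcal G$ be the Green function of its complement with pole at infinity, extended by zero on $\Omega$. The limit (3.7) below is the normal derivative computed in [11]. We also need a uniform estimate along the whole diameter.

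**Lemma 3.3** *For $\operatorname{Re}z<0$,*

$$\mathcal G(z)\ge\frac{c_2\,|\operatorname{Re}z|}{(1+\operatorname{dist}(z,\Omega))^2}.\tag{3.6}$$

*Moreover,*

$$\mathcal G(z)/|\operatorname{Re}z|\to c_2\qquad\text{as }z\to0\text{ with }\operatorname{Re}z<0.\tag{3.7}$$

**Proof.** Write $(\mathrm i-z)/(\mathrm i+z)=e^{\tau-\mathrm i\alpha}$. The complement of $\Omega$ corresponds to $0<\alpha<3\pi/2$, and the open left half-plane to $0<\alpha<\pi$. The variable $u=e^{2(\tau+\mathrm i\alpha)/3}$ maps the complement anticonformally onto the upper half-plane. It sends $\infty$ to $u_0=e^{2\pi\mathrm i/3}$. Thus $\mathcal G=\log|(u-\bar u_0)/(u-u_0)|$, and direct calculation gives

$$\tanh\mathcal G=\frac{\sqrt3\,\sin(2\alpha/3)}{2\cosh(2\tau/3)+\cos(2\alpha/3)},\qquad-\operatorname{Re}z=\frac{\sin\alpha}{\cosh\tau+\cos\alpha}.$$

Letting $\tau,\alpha\to0$ proves (3.7).

For $0<\alpha<\pi$, concavity gives $\sin(2\alpha/3)\ge\frac23\sin\alpha$. Convexity gives

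$$2\cosh(2\tau/3)+1\le\tfrac43\cosh\tau+\tfrac53\le\tfrac32(\cosh\tau+1).$$

Hence

$$\mathcal G\ge\tanh\mathcal G\ge\frac{c_2\sin\alpha}{\cosh\tau+1}=\frac{4c_2|\operatorname{Re}z|}{(|z+\mathrm i|+|z-\mathrm i|)^2}.$$

The point of $\Omega$ nearest to $z$ lies on $[-\mathrm i,\mathrm i]$. So $|z+\mathrm i|+|z-\mathrm i|\le2+2\operatorname{dist}(z,\Omega)$, and (3.6) follows. ∎

The next proof approximates an averaged matrix exponential by a Faber series. This is a standard device for matrix functions; see [15, 16].

**Lemma 3.4** *There are an integer $M$, a real polynomial $q$ of degree at most $M$, and $\kappa_0>0$, depending only on $\delta$, with the following property. Let $\beta=c_2(M+2)/(1+\delta)$. For every real square matrix $J$ with $\|J\|\le1$ and $J+J^T\succeq0$, and every vector $g$, the vectors $d=q(J)g$ and $f=g-Jd$ satisfy*

$$2\beta\langle f,d\rangle-\beta^2\|f\|^2\ge\kappa_0\|g\|^2.\tag{3.8}$$

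**Proof.** Take $M$ large, so that $\beta\ge1$. Put $\eta=\delta/3$, $T=(1+2\eta)\beta$, $\mu=\eta/(2\beta)$ and $B=J+\mu\,\mathrm{Id}$. We first prove (3.8) for the entire function

$$q_*(z)=\int_0^T(1-u/T)\,e^{-u(z+\mu)}\,du.$$

For $s>0$, set

$$d(s)=\int_0^s(1-u/s)e^{-uB}g\,du,\qquad h(s)=g-Bd(s)=\frac1s\int_0^se^{-uB}g\,du.$$

Then $d+sd'=sh$ and $h'=-Bd'$. Therefore

$$\frac d{ds}\Big(s\langle h,d\rangle-\frac{s^2}2\|h\|^2\Big)=s^2\langle Bd',d'\rangle\ge0.$$

The expression in brackets tends to $0$ as $s\to0$. So at $s=T$, where $d=q_*(J)g$, we have $2\langle h,d\rangle\ge T\|h\|^2$.

Now $f=h+\mu d$, and $\|f\|^2\le(1+\eta)\|h\|^2+(1+1/\eta)\mu^2\|d\|^2$. It follows that

$$2\beta\langle f,d\rangle-\beta^2\|f\|^2\ge\eta\beta^2\|h\|^2+\frac\eta2\|d\|^2\ge\frac\eta9\|g\|^2.\tag{3.9}$$

The last step uses $\|g\|\le\|h\|+2\|d\|$.

We now approximate $q_*$. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Then $\mathcal G(\Psi(w))=\log|w|$. The numerical range of $J$ lies in $\Omega$, so

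$$\|(z-J)^{-1}\|\le1/\operatorname{dist}(z,\Omega).$$

The Faber polynomials $\Phi_j$ of $\Omega$ are real, have degree $j$, and satisfy

$$\Psi'(w)(\Psi(w)-J)^{-1}=\sum_{j\ge0}\Phi_j(J)w^{-j-1},\qquad|w|>1.$$

For each $\gamma'>0$, Cauchy's estimate gives $\|\Phi_j(J)\|\le C_{\gamma'}e^{j\gamma'}$, with $C_{\gamma'}$ independent of $J$ and of its size. Cauchy's formula on the level curve $\{\mathcal G=\gamma\}$ gives

$$q_*(J)=\sum_{j\ge0}a_j\Phi_j(J),\qquad a_j=\frac1{2\pi\mathrm i}\oint_{|w|=e^\gamma}q_*(\Psi(w))w^{-j-1}\,dw\in\mathbb R.$$

Let $\rho_\gamma$ be the largest distance from this curve to $\Omega$. Then $\rho_\gamma\to0$ as $\gamma\to0$. Since $|q_*(z)|\le T\exp(T\max\{0,-\operatorname{Re}z\})$, inequality (3.6) yields

$$|a_j|\le T\exp\big(T\gamma(1+\rho_\gamma)^2/c_2-j\gamma\big).$$

Put $q=\sum_{j\le M}a_j\Phi_j$. For $0<\gamma'<\gamma$ we obtain

$$\|q(J)-q_*(J)\|\le C_{\gamma,\gamma'}\,T\exp\big(T\gamma(1+\rho_\gamma)^2/c_2-M(\gamma-\gamma')\big).$$

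As $M\to\infty$, we have $T/(c_2M)\to(1+2\eta)/(1+\delta)<1$. Fixing first $\gamma$ and then $\gamma'$ small enough makes this error exponentially small in $M$, uniformly in $J$.

Since $\|q_*(J)\|\le T$, replacing $q_*$ by $q$ changes the left side of (3.9) by at most $\|g\|^2$ times this error times a polynomial in $T$. Hence (3.8) holds with $\kappa_0=\eta/10$ once $M$ is large. ∎

**Lemma 3.5** *There is $\varepsilon=\varepsilon(\delta)>0$ such that, under Assumption (B$_{\varepsilon,r}$), Sweep B is accepted whenever*

$$\sigma\ge L,\qquad\|x-x_0\|\le3R,\qquad Q\|F(x)\|\le Lr.$$

**Proof.** The matrix $J=F'(x)/\sigma$ satisfies the hypotheses of Lemma 3.4. Induction in (2.6) gives $\|d_j\|\le Q\|g\|\le r$. Each difference $(F(x\pm d_j)-F(x))/\sigma$ is thus within $\varepsilon Q\|g\|$ of $\pm Jd_j$. Since $\|J\|\le1$,

$$\|d_0-q(J)g\|\le M\varepsilon Q\|g\|,\qquad\|F(y)/\sigma-(g-Jq(J)g)\|\le(M+1)\varepsilon Q\|g\|.$$

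The left side of (2.3) equals $2\beta\langle F(y)/\sigma,d_0\rangle-\beta^2\|F(y)/\sigma\|^2$. All the vectors being compared have norm at most $(Q+1)\|g\|$. By (3.8), the left side is at least $\kappa_0\|g\|^2/2$ if $\varepsilon$ is small enough in terms of $\delta$. The right side is at most $\kappa(Q^2+1)\|g\|^2\le\kappa_0\|g\|^2/2$. ∎

By Lemma 3.2, $\ell$ increases only when $\ell<L$. It therefore increases at most $C$ times, and $\ell\le(1+\delta)L$ throughout. In particular, every iteration ends with an accepted sweep. All scales lie in $[\ell_0,3L]$, so for every attempted sweep and every $k$,

$$1/C\le Lt\le C,\qquad k/C\le Ls_k\le Ck.\tag{3.10}$$

For the analysis only, define $w_0=x_0$ and

$$w_{k+1}+t_kF(w_{k+1})=x_0+\frac{s_k}{s_{k+1}}(w_k-x_0).\tag{3.11}$$

This equation has a unique solution because $F$ is continuous and monotone. The sequence is an anchored proximal iteration, and the potential used below is the usual one for anchored methods; compare [6, 7, 17].

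**Lemma 3.6** *We have $w_k\to x^*$. For $k\ge1$,*

$$\|w_k-x_0\|\le2R,\qquad\|F(w_k)\|\le2R/s_k,\qquad\|x_k-w_k\|\le CR/\sqrt k,\tag{3.12}$$

*and*

$$\sum_{j<k}(j+1)^2\|F(\bar x_j)\|^2\le CkL^2R^2.\tag{3.13}$$

**Proof.** Resolvents are nonexpansive and fix $x^*$. By induction $\|w_k-x^*\|\le R$, which gives the first bound.

Write $f_k=F(w_k)$, $a_k=w_k-x_0$ and $W_k=s_k\langle f_k,a_k\rangle+\frac12s_k^2\|f_k\|^2$. Equation (3.11) can be written in either of the forms

$$s_k(w_{k+1}-w_k)=-t_k(a_{k+1}+s_{k+1}f_{k+1}),\qquad s_{k+1}(w_{k+1}-w_k)=-t_k(a_k+s_{k+1}f_{k+1}).$$

Consequently,

$$0\le\frac{s_ks_{k+1}}{t_k}\langle f_{k+1}-f_k,w_{k+1}-w_k\rangle=W_k-W_{k+1}-\tfrac12\|s_{k+1}f_{k+1}-s_kf_k\|^2.$$

Thus $W_k\le W_0=0$, and

$$\tfrac12s_k\|f_k\|^2\le\langle f_k,x_0-w_k\rangle\le\langle f_k,x_0-x^*\rangle\le R\|f_k\|.$$

This is the second bound.

Apply Lemma 3.1 with $x=\bar x_k$ and $w=w_{k+1}$. By (3.11),

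$$\bar x_k-w_{k+1}-t_kf_{k+1}=\frac{s_k}{s_{k+1}}(x_k-w_k).$$

Multiplying (3.1) by $s_{k+1}^2$ therefore gives

$$s_{k+1}^2\|x_{k+1}-w_{k+1}\|^2+\frac{\kappa s_{k+1}^2}{9L^2}\|F(\bar x_k)\|^2\le s_k^2\|x_k-w_k\|^2+\frac{4t_k^2R^2}\kappa.$$

Summation and (3.10) prove the third bound and (3.13).

Since $f_k\to0$, all cluster points of $(w_k)$ lie in $S$. Hence $\limsup_k\langle x_0-x^*,w_k-x^*\rangle\le0$. Subtract $x^*$ in (3.11) and take the inner product with $s_{k+1}(w_{k+1}-x^*)$. Monotonicity and Young's inequality give

$$s_{k+1}\|w_{k+1}-x^*\|^2\le s_k\|w_k-x^*\|^2+2t_k\langle x_0-x^*,w_{k+1}-x^*\rangle.$$

Summing and dividing by $s_k\to\infty$ shows that $w_k\to x^*$. ∎

**Lemma 3.7** *The correction at a checkpoint $k$ uses at most $Ck^{7/8}$ evaluations, and*

$$\|F(z_k)\|\le\frac{2R}{s_k}\big(1+Ck^{-1/4}\big),\qquad\|z_k-x_k\|\le CRk^{-1/4}.\tag{3.14}$$

**Proof.** By (3.10), $k^{3/4}/C\le\lambda L\le Ck^{3/4}$. The step $\alpha$ is halved only when it exceeds $1/(2(L+1/\lambda))$. Hence $\alpha\ge1/(CL)$, and there are at most $C$ halvings. This proves the evaluation count.

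The map $G$ is $1/\lambda$-strongly monotone. Let $\hat y$ be its zero. Since $\alpha\le\lambda/4$, a successful step from $y$ to $y^+$ satisfies

$$\|y^+-\hat y\|^2\le\|y-\hat y\|^2-\frac{2\alpha}\lambda\|y'-\hat y\|^2-\frac34\|y-y'\|^2\le\Big(1-\frac\alpha\lambda\Big)\|y-\hat y\|^2.$$

As $x_k-\hat y=\lambda F(\hat y)$, we conclude that

$$\|z_k-\hat y\|\le\exp(-k^{1/8}/2)\,\lambda\|F(\hat y)\|.\tag{3.15}$$

Monotonicity gives $\langle F(\hat y)-F(w_k),\,x_k-w_k-\lambda F(\hat y)\rangle\ge0$. Therefore

$$\lambda\|F(\hat y)\|\big(\|F(\hat y)\|-\|F(w_k)\|\big)\le\|x_k-w_k\|\big(\|F(\hat y)\|+\|F(w_k)\|\big).$$

It follows from this and (3.12) that

$$\|F(\hat y)\|\le\|F(w_k)\|+\frac{2\|x_k-w_k\|}\lambda\le\frac{2R}{s_k}\big(1+Ck^{-1/4}\big).$$

Now (3.15) and the Lipschitz condition give both claims. ∎

We can now prove the main result.

**Theorem 3.1** *Let Assumption (A) hold, and run Algorithm 2.1 with $\delta\in(0,1]$ and $0<\ell_0\le L$. There are $N_0$, depending only on $\delta$ and $L/\ell_0$, and $\varepsilon>0$, depending only on $\delta$, such that the following statements hold.*

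*(i) $x_k\to x^*$ and $z^{(N)}\to x^*$. In particular, $\lim_{k\to\infty}\|F(x_k)\|=0$.*

*(ii) For every $N\ge N_0$,*

$$\|F(z^{(N)})\|\le(1+\delta)^6\,\varphi^{5/2}\,\frac{LR}N.\tag{3.16}$$

*(iii) If Assumption (B$_{\varepsilon,r}$) also holds, then for every $N\ge N_0(1+R/r)$,*

$$\|F(z^{(N)})\|\le(1+\delta)^6\,\frac{3\sqrt3}2\,\frac{LR}N.\tag{3.17}$$

**Proof.** Part (i) follows from Lemmas 3.6 and 3.7, since there are infinitely many checkpoints.

For (ii), suppose that $k$ sweeps have been accepted when $N$ evaluations have been made. Call the indices $jD,\dots,(j+1)D-1$ an *epoch*. The evaluations are accounted for as follows.

- An accepted sweep of weight $t$ costs at most $(1+\delta)^2Lt/c_1$. This follows from (2.5), (2.7) and $\ell\le(1+\delta)L$, because Sweep B has $\sigma\le c_2\ell/c_1$.
- At most $I$ sweeps of type B are rejected in each epoch. Together they cost at most $\delta k/2+C$.
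- Rejected sweeps of type A, and a possible unfinished sweep, cost at most $C$.
- The values of $s$ at checkpoints grow geometrically. By Lemma 3.7 and (3.10), all corrections together cost at most $Ck^{7/8}$.

Each accepted sweep costs at least one evaluation, so $k\le(1+\delta)^2Ls_k/c_1$. Since $c_1<c_2<2c_1$, we get

$$\delta k/2\le\delta(1+\delta)^2Ls_k/c_2\le\delta(1+\delta)^2Ls_k/c_1.\tag{3.18}$$

Consequently,

$$N\le(1+\delta)^3Ls_k/c_1+C(1+k^{7/8}).$$

In particular, $N\le C(1+k)$. For $N\ge N_0$ with $N_0$ large, (3.10) then gives

$$N\le(1+\delta)^4Ls_{k-1}/c_1.\tag{3.19}$$

Let $k'$ be the last completed checkpoint. By Step 4, $s_{k'}\ge s_{k-1}/(1+\delta)$, and so $k'\ge N/C$. After enlarging $N_0$, Lemma 3.7 yields

$$\|F(z^{(N)})\|\le(1+\delta)\frac{2R}{s_{k'}}\le(1+\delta)^6\,\frac2{c_1}\,\frac{LR}N.$$

This is (3.16), because $2/c_1=\varphi^{5/2}$.

For (iii), take $\varepsilon$ from Lemma 3.5. Call an index $j<k$ *bad* if a Sweep B with $\sigma\ge L$ is rejected in iteration $j$. We first show that there are few bad indices.

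Let $j$ be bad, with $j\ge C_1(1+R/r)$ for a sufficiently large $C_1$ depending only on $\delta$ and $L/\ell_0$. By (3.12), $\|x_j-x_0\|\le3R$. The centre $x'$ of the rejected sweep and the accepted centre $\bar x_j$ both lie on the segment $[x_0,x_j]$. By (3.10), both are within $CR/j$ of $x_j$. Lemma 3.5 forces $\|F(x')\|>Lr/Q$, and hence

$$\|F(\bar x_j)\|\ge Lr/Q-CLR/j\ge Lr/(2Q).$$

If there are $\nu$ such indices, (3.13) gives $\nu^3r^2\le CkR^2$. The total number of bad indices is therefore at most

$$\bar\nu=C\big(1+R/r+k^{1/3}(R/r)^{2/3}\big).$$

Call an epoch *good* if it is complete, contains no bad index, and leaves $\ell$ unchanged. At most $\bar\nu+C$ epochs are not good, and their accepted sweeps cost at most $C\bar\nu$ in total.

In a good epoch, every accepted sweep of weight $t$ costs at most $(1+\delta)^2Lt/c_2$. There are two cases.

- For Sweep B, either $\sigma=\ell$, or the preceding scale $\sigma/(1+\delta)$ was rejected in this epoch and is less than $L$. In both cases $\sigma\le(1+\delta)L$, and (2.7) applies.
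- For Sweep A, all $I$ scales of Sweep B were rejected in this epoch, so all are less than $L$. The largest exceeds $c_2\ell/((1+\delta)c_1)$. Thus $\ell/c_1<(1+\delta)L/c_2$, and (2.5) applies.

The remaining costs are as before. Using the first inequality in (3.18), we obtain

$$N\le(1+\delta)^3Ls_k/c_2+C\bar\nu+C(1+k^{7/8}).$$

Recall that $N\le C(1+k)$. If $N\ge N_0(1+R/r)$ and $N_0$ is large, then $\bar\nu/k$ is as small as we wish. So (3.19) holds with $c_2$ in place of $c_1$. The argument following (3.19) now gives (3.17), since $2/c_2=3\sqrt3/2$. ∎

**Remark 1.** The constant in (3.16) is already below $4$ for $\delta=0.03$. The threshold $N_0$ produced by the proof is very large, and (2.6) is analysed in exact arithmetic. The theorem concerns the leading term of the worst-case complexity, and we make no claim about practical running times.

## 4. Optimality of the constant

For Krylov methods the following bound is due to Shugart and Altschuler [11]. We include a short proof that covers every deterministic method. Its last step is the resisting-oracle argument of Nemirovsky [18].

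**Theorem 4.1** *There are numbers $E_N>0$ with $\liminf_{N\to\infty}NE_N\ge3\sqrt3/2$ and the following property. Let $L,R>0$ and $n\ge3N+3$. Consider any deterministic method that evaluates $F$ at most $N$ times and returns a point $z$. Then there is an affine map $F$ on $\mathbb R^n$ satisfying Assumption (A), with a zero within distance $R$ of $x_0$, for which $\|F(z)\|\ge E_NLR$.*

**Proof.** Let $\mathcal P_N$ be the set of real polynomials $p$ of degree at most $N$ with $p(0)=1$. Define

$$E_N=\min_{p\in\mathcal P_N}\max_{z\in\Omega}|zp(z)|,$$

and let $p_N$ attain the minimum.

We first estimate $E_N$. Put

$$h_N(\zeta)=\frac\zeta{(N+1)E_N}\,p_N\Big(\frac\zeta{N+1}\Big).$$

The Bernstein–Walsh inequality [11, Lemma 2.14] says that a polynomial of degree at most $m$, bounded by $1$ on $\Omega$, is bounded by $e^{m\mathcal G}$ everywhere. Hence

$$|h_N(\zeta)|\le\exp\big((N+1)\,\mathcal G(\zeta/(N+1))\big).$$

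By (3.7), the exponent tends locally uniformly to $c_2\max\{0,-\operatorname{Re}\zeta\}$. So $(h_N)$ is a normal family, and each subsequential limit $h$ is entire and satisfies

$$h(0)=0,\qquad|e^{c_2\zeta/2}h(\zeta)|\le e^{c_2|\operatorname{Re}\zeta|/2}.$$

Bernstein's inequality [19, Theorem 11.1.2] says that an entire function of exponential type at most $\tau$, bounded by $1$ on a line, has derivative bounded by $\tau$ on that line. Applied to $e^{c_2\zeta/2}h(\zeta)$ on the imaginary axis, it gives $|h'(0)|\le c_2/2$. Since $h_N'(0)=1/((N+1)E_N)$, we conclude that $\liminf NE_N\ge2/c_2$.

Next we construct a matrix. The function $p\mapsto\max_\Omega|zp(z)|^2$ is convex on the $N$-dimensional affine space $\mathcal P_N$. At its minimizer, zero is a convex combination of the gradients at active points. By Carathéodory's theorem, $N+1$ points $z_j\in\Omega$ suffice, with weights $\rho_j\ge0$ summing to one. Then $p_N$ also minimizes the weighted sum, so

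$$\sum_j\rho_j|z_jp(z_j)|^2\ge E_N^2\qquad\text{for all }p\in\mathcal P_N.$$

Identify $\mathbb C^{N+1}$ with $\mathbb R^{2N+2}$. Let $A$ multiply the $j$th coordinate by $z_j$, and let $u=(\sqrt{\rho_j})_j$. Then $\|A\|\le1$, $A+A^T\succeq0$ and $\|u\|=1$. Put $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}\{Au,\dots,A^ju\}$. We have shown that

$$\|A(\xi-u)\|\ge E_N\qquad\text{for all }\xi\in\mathcal K_N.\tag{4.1}$$

Finally, take $x_0=0$ and

$$F(x)=L\,UA(U^Tx-Ru),$$

where the linear isometry $U:\mathbb R^{2N+2}\to\mathbb R^n$ is built while the method runs. We may assume that the method makes exactly $N$ queries $\xi_1,\dots,\xi_N$, and we write $\xi_{N+1}=z$.

When $\xi_j$ is announced, $U$ has been defined on $\mathcal K_{j-1}$. From then on, we require $U(\mathcal K_{j-1}^\perp)$ to be orthogonal to $\xi_1,\dots,\xi_j$. This determines $U^T\xi_j$ and places it in $\mathcal K_{j-1}$. Hence $A(U^T\xi_j-Ru)\in\mathcal K_j$, and extending $U$ to $\mathcal K_j$ determines the answer $F(\xi_j)$. All these extensions, and the final completion of $U$, are possible because $n\ge(2N+2)+(N+1)$.

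The resulting map is monotone and $L$-Lipschitz, and it vanishes at $RUu$. Since $U^Tz\in\mathcal K_N$, (4.1) gives $\|F(z)\|\ge E_NLR$. ∎

For a class $\mathcal F$ of equations of all dimensions, let $e_N(\mathcal F)$ be the infimum of the worst-case residual over deterministic methods using $N$ evaluations.

**Corollary 4.1** *Fix $L,R>0$, and let $\mathcal F$ consist of the maps satisfying Assumption (A) with a zero within distance $R$ of $x_0$. Then*

$$\frac{3\sqrt3}2\le\liminf_{N\to\infty}\frac{Ne_N(\mathcal F)}{LR}\le\limsup_{N\to\infty}\frac{Ne_N(\mathcal F)}{LR}\le\varphi^{5/2}.$$

*Let $\psi\ge0$ be nondecreasing, with $\psi(r)\to0$ as $r\to0$. Let $\mathcal F_\psi$ consist of the differentiable maps in $\mathcal F$ with $\|F'(x)-F'(y)\|\le\psi(\|x-y\|)$ for all $x,y$. Then*

$$\lim_{N\to\infty}\frac{Ne_N(\mathcal F_\psi)}{LR}=\frac{3\sqrt3}2.$$

**Proof.** Both classes contain the affine maps of Theorem 4.1, which gives the lower bounds. For the upper bounds, apply Theorem 3.1 with $\ell_0=L$. In the second class, choose $r$ with $\psi(r)\le\varepsilon L$. Let $N\to\infty$ and then $\delta\to0$. ∎

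## 5. Conclusions

Under the hypotheses of [1], Algorithm 2.1 converges to the nearest solution. For small $\delta$, it lowers the leading constant in the residual bound from $4$ to a value arbitrarily close to $\varphi^{5/2}$. On equations whose Jacobians share a modulus of continuity, it comes arbitrarily close to $3\sqrt3/2$, which is the exact dimension-free optimum for deterministic methods.

We have not determined the optimal constant for nonsmooth Lipschitz equations. It lies in $[3\sqrt3/2,\ \varphi^{5/2}]$, and it remains open whether nonsmoothness makes it strictly larger than $3\sqrt3/2$.

## References

[1] Z. Dai, X. Chen, F. Wen. A modified Perry's conjugate gradient method-based derivative-free method for solving large-scale nonlinear monotone equations. Applied Mathematics and Computation, 270 (2015) 378–386.

[2] M.V. Solodov, B.F. Svaiter. A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer (1998) 355–369.

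[3] M.V. Solodov, B.F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis, 7 (1999) 323–345.

[4] K. Hamiss, M. Alshahrani, M.N. Syed. Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570 (2026).

[5] B. Halpern. Fixed points of nonexpanding maps. Bulletin of the American Mathematical Society, 73 (1967) 957–961.

[6] T. Yoon, E.K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. ICML (2021).

[7] S. Lee, D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. NeurIPS (2021).

[8] T. Yoon, J. Kim, J.J. Suh, E.K. Ryu. Optimal acceleration for minimax and fixed-point problems is not unique. ICML (2024).

[9] Q. Tran-Dinh, Y. Luo. Halpern-type accelerated and splitting algorithms for monotone inclusions. arXiv:2110.08150 (2021).

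[10] M. Sohrabi, J. You, S. Lacoste-Julien, E. Gorbunov, G. Gidel. Accelerated and stable convergence with anchored generalized optimistic method. arXiv:2606.21528 (2026).

[11] H. Shugart, J.M. Altschuler. Min-max optimization is strictly easier than variational inequalities. arXiv:2511.03052 (2025).

[12] G.M. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 12 (1976) 747–756.

[13] L.D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. Mathematical Notes, 28 (1980) 845–848.

[14] A. Mokhtari, A. Ozdaglar, S. Pattathil. A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: proximal point approach. AISTATS (2020).

[15] I. Moret, P. Novati. The computation of functions of matrices by truncated Faber series. Numerical Functional Analysis and Optimization, 22 (2001) 697–719.

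[16] B. Beckermann, L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. SIAM Journal on Numerical Analysis, 47 (2009) 3849–3883.

[17] D. Kim. Accelerated proximal point method for maximally monotone operators. Mathematical Programming, 190 (2021) 57–87.

[18] A.S. Nemirovsky. Information-based complexity of linear operator equations. Journal of Complexity, 8 (1992) 153–175.

[19] R.P. Boas. Entire Functions. Academic Press (1954).
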